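# What Old Records Buy in Continuous Data Publishing: A Tight Polylogarithmic Limit for Taxonomy Cuts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In continuous data publishing, each release generalizes the whole table collected so far, in the hope that a larger table needs less generalization. We determine how far this hope is justified under the BCF-anonymity of Fung, Wang, Fu and Pei, for global recoding by taxonomy cuts on a fixed number $d$ of attributes. With $m$ new records per period, $k$-anonymizing each batch separately has normalized discernibility cost at least $k/m$. We prove that cumulative releases have long-run average cost
$$\Omega\!\left(\frac{k}{m\log^{d-1}(2m/k)}\right)$$
for all data and all taxonomies, however large the table grows. For every $k\le m$, a rotation of cuts fixed in advance attains this order on a suitable stream with deep binary taxonomies. The same order is optimal for uniformly random quasi-identifiers on such taxonomies, provided that $k$ is at least polylogarithmic in the table size and some sensitive value has constant frequency in every batch. In that case the rotation also withstands an attacker who cross-examines all releases at once.

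## 1. INTRODUCTION

A data holder who receives records in batches can anonymize each batch separately, or can republish the entire table in every period. Fung, Wang, Fu and Pei [9] advocate the second option. They show that it permits *correspondence attacks*, in which releases are compared to rule out candidate records, and they introduce *BCF-anonymity* to prevent them. In their experiments with two releases and a small second batch, republishing lowers the cost by 66% and 32%, depending on the sensitive attribute.

Over a long sequence of releases, two effects compete. Each batch enlarges the table, which allows finer classes. Each release also constrains all later ones. Both effects are noted in [9, Section 7.1]. We ask what their net result is: *in the long run, how much can the old records reduce the cost?*

### 1.1 Rotating the Cuts

A gain is possible even when every batch is the same.

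EXAMPLE 1.1. Let $k=4$, let the quasi-identifier (QID) be [Birthplace, Job], and let every batch consist of four new patients with the values in Table 1. The cost of a release is the sum of the squared relative sizes of its classes.

**Table 1: One batch**

| Birthplace | Job | Disease |
|---|---|---|
| UK | Lawyer | Flu |
| UK | Doctor | HIV |
| France | Lawyer | HIV |
| France | Doctor | Flu |

*Strategy I.* Each batch is published separately. Both attributes must be suppressed, and the cost is 1.

*Strategy II.* The first release suppresses both attributes. Later releases are cumulative and show Birthplace. The UK class grows from four records to six in the third release, so a UK patient admitted in the third period has only two candidate records. This strategy is unsafe.

*Strategy III.* After the same first release, the cumulative releases show Birthplace and Job alternately. Consecutive releases share no attribute. By the time a class reappears, it has gained two records for each disease. Formula (1) in Section 3 shows that the sequence is BCF-anonymous, and the cost is $1/2$. ∎

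Deep taxonomies offer a very large number of cuts to rotate through. One might therefore expect that the cost can be made as small as desired. We show that it cannot.

### 1.2 Contributions

Throughout, $d$ is fixed, $1\le k\le m$, logarithms are binary, and
$$\Lambda=\log(2m/k),\qquad \varphi=\frac{k}{m\Lambda^{d-1}}.$$
We answer three questions.

- *How small can the cost become?* If every batch after the first has at most $m$ records, BCF-anonymous releases have average cost $\Omega(\varphi)$. The bound holds for all data, taxonomies and algorithms, and for a first batch of any size (Section 4).
- *Can this limit be reached?* For all $k\le m$, a schedule of cuts fixed in advance achieves cost $O(\varphi)$ on a suitable stream with deep binary taxonomies. The largest possible improvement over $k/m$ is thus $\Theta(\Lambda^{d-1})$ (Section 5).
- *Does the answer depend on designed data or on the particular attacks of [9]?* Take $n$ batches of uniformly random QIDs on such taxonomies, with one sensitive value of constant frequency and $k\ge C\Lambda^{3d}\log(2mn)$. Then cost $O(\varphi)$ is attainable against the joint use of all releases. Cost $\Omega(\varphi)$ is necessary even if only actual individuals are protected, and only against backward attacks (Section 6).

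## 2. RELATED WORK

The closest work is [9], from which we take the model, the attacks, their crack sizes and the cost measure. It gives a heuristic for choosing the next release, but no bound on the cost of a sequence. [13] transfers its attacks to event logs.

[2, 3, 12] study inference from incremental releases and give anonymization algorithms. [19] handles insertions and deletions with counterfeit records. [15, 17] treat successive releases of different attribute sets. We know of no bound in this literature, in either direction, on the best long-run cost as a function of the arrival rate. The information loss studied in [1] concerns one release with many attributes.

[5, 18] exploit the dependence of a generalization on the data. Our schedule is chosen without looking at the data, so such attacks do not apply to it. [8] publishes running counts under differential privacy, with errors that become negligible relative to the table size. Those counts are noisy, whereas the releases studied here are truthful.

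Several of our tools come from other fields. Lemma 4.2 uses the standard overlap estimate for sparse families [10]. The schedule uses badly approximable vectors [4]. Lemma 6.1 uses Smolyak's tensor differences. It can be viewed as a dual, time-dependent analogue of Temlyakov's $L_1$–$L_\infty$ inequality for hyperbolic crosses (see [7] for both). Section 6.2 combines the basic moves on contingency tables [6] with the idea of absorption [14].

## 3. PROBLEM STATEMENTS

Each of the $d$ QID attributes has a finite domain and a taxonomy tree. We identify a node with its set of leaves. Let $X$ be the product of the domains. A *box* is a product of nodes, one for each attribute. A *cut* is a set of nodes that partitions the domain of an attribute.

A *history* $D=(D_1,\dots,D_n)$ is a sequence of batches, with $D_1$ nonempty. Each batch is a multiset of records $(x,s)$, where $x\in X$ and $s$ is a sensitive value. Records of $D_t$ have timestamp $t$. We write $N_s(B;i,j)$ for the number of records with QID in $B$, sensitive value $s$ and timestamp in $(i,j]$, and put $N=\sum_sN_s$.

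Release $R_t$ chooses a cut for each attribute. These cuts partition $X$ into boxes, called *cells*. The release publishes $N_s(q;0,t)$ for every cell $q$ and every $s$. Its normalized *discernibility cost* is
$$\mathrm{cost}(R_t)=\sum_q\left(\frac{N(q;0,t)}{N(X;0,t)}\right)^2.$$
A $k$-anonymous table with at most $M$ records has cost at least $k/M$. In particular, publishing a batch of $m$ records separately costs at least $k/m$.

Unless stated otherwise, the positive constants $c,C$ and those in asymptotic notation depend only on $d$.

### 3.1 Correspondence Attacks

Let $q_t(x)$ be the cell of $R_t$ containing $x$. For $1\le i<j$, let $M_{ij}(x)$ be the smallest box containing $q_i(x)$ and $q_j(x)$. In each attribute it takes the higher of the two nodes. Put $M_{0j}(x)=q_j(x)$. Since $M_{ij}(x)$ is a union of cells in each release involved, the releases determine $N_s(M_{ij}(x);i,j)$.

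A *target* $(x,t)$ is a person known to have QID $x$ and timestamp $t$. A *group* consists of the records of a cell that share a sensitive value. We recall from [9, Theorems 4.2–4.4] how many records of the target's group survive each attack.

- The forward and cross attacks leave the smaller of the sizes of the target's two groups.
- The backward attack uses $R_i$, $i<t$, against a group $g$ of $R_t$ with value $s$. It leaves $\min\{|g|,\,N_s(M_{it}(x);i,t)\}$ records.

To match the second formula with [9], note that its set $G_1$ has size $N_s(M_{it}(x);0,i)$. If $G_1$ is nonempty, its set $G_2$ has size $N_s(M_{it}(x);0,t)$, and $\min\{|g|,|G_2|-|G_1|\}$ records survive. If $G_1$ is empty, all of $g$ survives, as the formula says.

With many releases, [9, Section 7.1] lets the attacker choose the best background release for each group, and follow a backward attack by a forward or cross attack. At least
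$$A(x,t)=\sum_s\min\Big\{\min_{0\le i<t}N_s(M_{it}(x);i,t),\ \min_{j>t}N_s(q_j(x);0,j)\Big\}\tag{1}$$
records survive. *BCF-anonymity* requires that every attack leave $k$ survivors for every target matching the published classes involved. It therefore holds if $A(x,t)\ge k$ for all $(x,t)$.

### 3.2 Weaker and Stronger Requirements

Our lower bounds need only a consequence of BCF-anonymity.

DEFINITION 3.1 (BACKWARD SAFETY). The releases are *backward safe* if each is $k$-anonymous and
$$N(M_{ij}(x);i,j)\ge k\tag{2}$$
whenever $1\le i<j$ and $x$ is the QID of a record in $D_1\cup\dots\cup D_j$. They are *weakly backward safe* if each is $k$-anonymous and (2) holds for the QIDs of records in $D_j$. ∎

In the other direction, the principle behind the attacks of [9] is to exclude whatever is impossible in every history consistent with the releases. The next definition protects against all such reasoning.

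DEFINITION 3.2 (JOINT ANONYMITY). The releases are *jointly $k$-anonymous* if, for every $x\in X$ and $t\le n$, some history that produces the same $R_1,\dots,R_n$ has at least $k$ records with QID $x$ and timestamp $t$. ∎

Evaluating (1) on that history gives $A(x,t)\ge k$. Hence

joint $k$-anonymity $\Rightarrow$ BCF-anonymity $\Rightarrow$ backward safety $\Rightarrow$ weak backward safety.

## 4. THE LIMIT

Let $h$ be the least nonnegative integer with $2^h\ge 8(h+1)^{d-1}m/k$, and put
$$K=(h+1)^{d-1},\qquad w=8K,\qquad \varepsilon=\frac{k}{mw}.$$
Then $h=\Theta(\Lambda)$ and $\varepsilon=\Theta(\varphi)$. By the minimality of $h$,
$$\varepsilon/2<2^{-h}\le\varepsilon.\tag{3}$$
Let $\Gamma=\sum_{j\ge1}j^{d-1}2^{1-j}$.

THEOREM 4.1. Take any taxonomies and any history with $|D_t|\le m$ for $t\ge2$. If the releases are backward safe, then any $w$ consecutive releases have average cost at least $\varepsilon/(32\Gamma)=\Omega(\varphi)$.

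The idea is to round cells outward so that only $K$ types remain. Backward safety limits how often a small rounded cell can be reused, and rounding adds little mass on average.

### 4.1 Rounding the Cells

Fix $J=\{t_0,\dots,t_0+w-1\}$. Let $\mu$ be the empirical distribution of the QIDs in $D_1\cup\dots\cup D_{t_0}$. The mass $\mu(u)$ of a node is its marginal probability.

The *rank* of $u$ is the largest $\rho\in\{0,\dots,h\}$ with $\mu(u)\le2^{-\rho}$. For this $\rho$, let $\hat u$ be the largest node containing $u$ whose mass is at most $2^{-\rho}$. If the rank is less than $h$, then
$$\mu(u)>\mu(\hat u)/2.\tag{4}$$
For a cell $q=u_1\times\dots\times u_d$, put
$$\hat q=\hat u_1\times\dots\times\hat u_{d-1}\times u_d.$$
The *type* of $q$ is the vector of ranks of $u_1,\dots,u_{d-1}$. There are at most $K$ types. Call $q$ *thin* if $\mu(\hat q)\le\varepsilon$.

LEMMA 4.1. If $x\sim\mu$ and $t$ is independently uniform in $J$, then $q_t(x)$ is thin with probability at most $1/4$.

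PROOF. Fix a type $\rho$. Consider the boxes $v_1\times\dots\times v_d$ of mass at most $\varepsilon$ in which, for each $a<d$, $v_a$ is a maximal node of mass at most $2^{-\rho_a}$. Two such boxes that intersect agree in their first $d-1$ factors, so they are nested. The maximal ones thus form a disjoint family $\mathcal F$. Every thin cell of type $\rho$ lies in a member of $\mathcal F$.

Let $x$ be in the support of $\mu$. Suppose $q_t(x)$ is thin and of type $\rho$ at the times $t_1<\dots<t_r$ in $J$, with $r\ge1$. All these cells lie in the member $Q$ of $\mathcal F$ that contains $x$. As $Q$ is a box, it contains each $M_{t_it_{i+1}}(x)$. Applying (2) to these consecutive pairs gives $(r-1)k\le\nu(Q)$, where $\nu(Q)=N(Q;t_0,t_0+w-1)$. Therefore
$$\mathbb E_x[r]\le1+\sum_{Q\in\mathcal F}\frac{\mu(Q)\nu(Q)}k\le1+\frac{\varepsilon mw}k=2.$$
Summing over types and dividing by $w$ gives $2K/w=1/4$. □

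LEMMA 4.2. In any release, the sum of $\mu(\hat q)$ over the cells that are not thin is at most $\Gamma$.

PROOF. By (3), a cell is thin if its type contains the rank $h$. For $a<d$, let $\mathcal C_a$ consist of the nodes of rank less than $h$ in the cut of attribute $a$. Let $f_a(x)$ count the nodes $u\in\mathcal C_a$ with $x_a\in\hat u$. The sum in the lemma is at most $\mathbb E_\mu\prod_{a<d}f_a$. For $d=1$ this equals 1, so assume $d\ge2$.

Let $u\ne v$ be in $\mathcal C_a$, with $\hat v\subseteq\hat u$. We claim that $\hat v$ is disjoint from $u$. It is not contained in $u$, because it contains $v$. If it contained $u$, then (4) would give
$$\mu(\hat v)\ge\mu(u)+\mu(v)>\tfrac12\mu(\hat u)+\tfrac12\mu(\hat v)\ge\mu(\hat v),$$
which is impossible. This proves the claim.

The rounded nodes are therefore distinct, and by (4) those strictly inside $\hat u$ cover at most half of its mass. The event $f_a\ge j$ is the disjoint union of the rounded nodes that lie in exactly $j-1$ others. Hence $\mu(f_a\ge j+1)\le\frac12\mu(f_a\ge j)$ for $j\ge1$. It follows that $\mu(f_a\ge j)\le2^{1-j}$ and $\mathbb E f_a^{d-1}\le\Gamma$. The arithmetic–geometric mean inequality now gives $\mathbb E\prod_{a<d}f_a\le\Gamma$. □

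### 4.2 Proof of Theorem 4.1

If the table at time $t_0$ has fewer than $mw$ records, every table in $J$ has at most $2mw$. Each release in $J$ then costs at least $k/(2mw)=\varepsilon/2$.

Otherwise the table at most doubles during $J$, so for $t\in J$,
$$\mathrm{cost}(R_t)\ge\tfrac14\sum_q\mu(q)^2=\tfrac14\,\mathbb E_{x\sim\mu}\,\mu(q_t(x)).$$
A cell that is not thin and has $\mu(q)\le\varepsilon/(4\Gamma)$ satisfies $\mu(q)\le\mu(\hat q)/(4\Gamma)$. By Lemma 4.2, such cells have total mass at most $1/4$ in each release. Together with Lemma 4.1, this shows that $\mu(q_t(x))>\varepsilon/(4\Gamma)$ with probability at least $1/2$ over $(x,t)$. The average cost is thus at least $\frac14\cdot\frac12\cdot\frac{\varepsilon}{4\Gamma}$. □

## 5. ANONYMIZATION

In this section and the next, every taxonomy is a complete binary tree of height $H$, so $X=(\{0,1\}^H)^d$. The *shape* $\ell$ of a box is the vector of depths of its nodes. Its *level* is $|\ell|=\sum_a\ell_a$, and its *volume* is $2^{-|\ell|}$. Shapes are ordered coordinatewise, and $\ell\wedge\ell'$ is their coordinatewise minimum.

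A *schedule* assigns a shape $\ell(t)$ to each timestamp. The cells of $R_t$ are then all boxes of that shape. The box $M_{ij}(x)$ has shape $\ell(i)\wedge\ell(j)$, with the convention $\ell(0)\wedge\ell(j)=\ell(j)$.

### 5.1 The Schedule

DEFINITION 5.1. A schedule is *$\lambda$-spaced* for batch size $m$ if
$$m(j-i)\ge\lambda\,2^{|\ell(i)\wedge\ell(j)|}\qquad\text{for all }0\le i<j.\quad∎$$

For evenly spread data, this says that each $M_{ij}(x)$ gains at least about $\lambda$ records between the two releases. There are $\Theta(L^{d-1})$ shapes of level $L$. We want to rotate through a constant fraction of them while keeping similar shapes far apart in time.

LEMMA 5.1. Let $1\le\lambda\le m$ and $h_0=\lfloor\log(m/\lambda)\rfloor$. There is a power of two $W=\Theta((h_0+1)^{d-1})$ such that the following holds with $L=h_0+\log W$. If $H\ge L$, there is a $\lambda$-spaced schedule with $\ell(t)=0$ for $1\le t<W$ and $|\ell(t)|=L$ for $t\ge W$.

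PROOF. If $d=1$ or $h_0$ is bounded by a constant, take $W=1$ and use one shape of level $h_0$ throughout.

Otherwise put $\theta_a=2^{a/d}$ for $1\le a<d$. The numbers $1,\theta_1,\dots,\theta_{d-1}$ form a basis of a real number field of degree $d$. By Perron's theorem [4, Chapter V], there is $\kappa>0$ such that
$$g\cdot\max_a\|g\theta_a\|^{d-1}\ge\kappa\qquad\text{for all integers }g\ge1,$$
where $\|\cdot\|$ is the distance to the nearest integer. Put
$$b=\lfloor h_0/(d-1)\rfloor,\qquad \kappa'=\kappa\min_{r\ge0}\frac{2^r}{(r+1)^{d-1}}.$$
We may assume $\kappa'b^{d-1}\ge1$. Let $W$ be the largest power of two not exceeding $\kappa'b^{d-1}$. For $t\ge W$, set
$$\ell_a(t)=\lfloor b\{t\theta_a\}\rfloor\quad(a<d),\qquad \ell_d(t)=L-\sum_{a<d}\ell_a(t),$$
where $\{\cdot\}$ is the fractional part. All entries lie between $0$ and $L$.

Let $W\le i<j$ and $r=L-|\ell(i)\wedge\ell(j)|$. Both shapes have level $L$, so they differ by at most $r$ in each coordinate. Hence $\|(j-i)\theta_a\|\le(r+1)/b$ for all $a<d$, and
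$$j-i\ge\frac{\kappa b^{d-1}}{(r+1)^{d-1}}\ge W2^{-r}.$$
Since $m\ge\lambda2^{h_0}$, we obtain $m(j-i)\ge\lambda2^{L-r}$, as required. For $i=0$ and $j\ge W$ we have $mj\ge\lambda2^L$. In the remaining cases $\ell(i)\wedge\ell(j)=0$, and $m\ge\lambda$ suffices. □

If $\lambda=\Theta(k)$ and $\lambda\le m$, the lemma gives
$$L=O(\Lambda),\qquad W=O(\Lambda^{d-1}),\qquad 2^{-L}=\Theta(\varphi).\tag{5}$$

### 5.2 Tightness for Every k

THEOREM 5.1. Let $k\le m$ and $H\ge C\Lambda$. For every $n$, there are a history with batches of at most $m$ records and a schedule such that the releases are BCF-anonymous and all but the first $O(\Lambda^{d-1})$ have cost $O(\varphi)$.

PROOF. By Sobol's construction [16; 11, Chapter 4], there are an integer $\tau=\tau(d)$ and a sequence $y_0,y_1,\dots$ in $[0,1)^d$ with the following property. For all integers $r,v\ge0$, the block of terms with indices in $[v2^{r+\tau},(v+1)2^{r+\tau})$ has exactly $2^\tau$ terms in every dyadic box of volume $2^{-r}$. We truncate the coordinates to $H$ bits.

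Let $m_1=\lfloor m/k\rfloor\ge m/(2k)$. Each batch takes the next $m_1$ terms. For each such term $y$, it contains the records $(y,1),\dots,(y,k)$.

Put $\lambda=2^{\tau+2}k$. If $\lambda>m$, then $\varphi=\Theta(1)$ and fully generalized releases suffice. Otherwise use Lemma 5.1.

For $0\le i<j$, let $r=|\ell(i)\wedge\ell(j)|$. The interval $(i,j]$ uses $m_1(j-i)\ge2^{r+\tau+1}$ consecutive terms, which include a whole block of length $2^{r+\tau}$. So $N_s(M_{ij}(x);i,j)\ge1$ for all $x$ and all $s\le k$. By (1), $A(x,t)\ge k$.

For $t\ge W$, the case $i=0$ gives $m_1t\ge2^{L+\tau}$. Each cell of $R_t$ contains at most $2^\tau\lceil m_1t/2^{L+\tau}\rceil\le2^{1-L}m_1t$ of the terms used so far. Thus $\mathrm{cost}(R_t)\le2^{1-L}$, and (5) completes the proof. □

## 6. RANDOM DATA AND JOINT ATTACKS

A *uniform history* has exactly $m$ records in each batch. Its sensitive values are fixed arbitrarily, and its QIDs are then drawn independently from the uniform distribution $U$ on $X$. We first show that spacing protects such a history against the joint use of all releases.

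THEOREM 6.1. Fix a $\lambda$-spaced schedule with $|\ell(t)|\le L$ for all $t$. Put $S=(L+1)^d$, and assume
$$\lambda\ge2\cdot3^dk,\qquad\lambda\ge CS^3\log(2mn).$$
For a uniform history with a single sensitive value, the releases are jointly $k$-anonymous with probability $1-O(1/(mn))$.

For each target, we must construct a history that has $k$ records at the target and reproduces every published count. Section 6.1 solves this problem with fractional records. Section 6.2 passes to whole records.

### 6.1 Spreading a Target

An *$\ell$-window* is an interval of timestamps $(i,j]$, where $i<j$ are consecutive elements of $\{0\}\cup\{1\le t\le n:\ell(t)\ge\ell\}$. The following facts are immediate.

- Every $\ell$-window has length at least $\lambda2^{|\ell|}/m$.
- If $\ell'\le\ell$, every $\ell$-window is a union of $\ell'$-windows.
- The interval $(0,t]$ is a union of $\ell(t)$-windows.
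- The $0$-windows are the single timestamps.

The next lemma replaces a record by a widely spread signed measure that looks the same in every release.

LEMMA 6.1. For every target $(x,t^*)$, there are signed measures $\beta_1,\dots,\beta_n$ on $X$ such that $|\beta_t|\le3^d(m/\lambda)U$ pointwise, and
$$\sum_{t\in I}\beta_t(B)=\mathbf 1[x\in B,\ t^*\in I]\tag{6}$$
for every shape $\ell$, every $\ell$-window $I$ and every box $B$ of shape $\ell$.

PROOF. For attribute $a$ and $0\le r\le H$, let $\alpha^a_r$ be the uniform distribution on the strings whose longest common prefix with $x_a$ has length exactly $r$. Put $\alpha^a_{-1}=0$. For shapes $r$ and $\ell$, define
$$\alpha_r=\bigotimes_a\alpha^a_{r_a},\qquad\Delta_\ell=\bigotimes_a\big(\alpha^a_{\ell_a}-\alpha^a_{\ell_a-1}\big).$$
The sum of all $\Delta_\ell$ telescopes to the point mass at $x$. If $\ell_a\ge1$, both $\alpha^a_{\ell_a}$ and $\alpha^a_{\ell_a-1}$ are supported in the ancestor of $x_a$ at depth $\ell_a-1$. Their difference thus has mass zero on every node of depth less than $\ell_a$. Hence $\Delta_\ell(B)=0$ unless the shape of $B$ is at least $\ell$.

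Let $I_\ell$ be the $\ell$-window containing $t^*$, when there is one. Define
$$\beta_t=\sum_{\ell:\ t\in I_\ell}\frac{\Delta_\ell}{|I_\ell|}.$$

To verify (6), note that only shapes $\ell'\le\ell$ contribute to its left side, and that $I$ is a union of $\ell'$-windows for each of them. If $t^*\in I$, every such $I_{\ell'}$ exists and lies in $I$. The left side is then $\sum_{\ell'\le\ell}\Delta_{\ell'}(B)=\mathbf 1[x\in B]$. If $t^*\notin I$, no such $I_{\ell'}$ meets $I$, and the left side is zero.

Finally, the supports of the $\alpha_r$ partition $X$, and $\alpha_r\le2^{|r|+d}U$. On the support of $\alpha_r$, the measure $\Delta_\ell$ equals $\pm\alpha_r$ if $\ell-r\in\{0,1\}^d$, and is zero otherwise. On that support, the bound on window lengths gives
$$|\beta_t|\le\sum_{e\in\{0,1\}^d}\frac{m\,2^{|r|+d}}{\lambda\,2^{|r|+|e|}}\,U=3^d\,\frac m\lambda\,U.\qquad□$$

### 6.2 Matching the Counts Exactly

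Let $\ell\ne0$. Its *last bits* are the bit positions $(a,\ell_a)$ with $\ell_a\ge1$. Let $\sigma(\ell)$ be their number, and let $\chi_\ell(y)=\pm1$ according as the sum of these bits of $y$ is even or odd. Let $\ell^-$ be obtained by lowering each positive entry of $\ell$ by one.

A *test* of shape $\ell$ is a triple $\omega=(\ell,Q,I)$, where $Q$ is a box of shape $\ell^-$ and $I$ is an $\ell$-window. Its *value* $\langle F,\omega\rangle$ on a history $F$ is the sum of $\chi_\ell(y)$ over the records with QID $y\in Q$ and timestamp in $I$.

LEMMA 6.2. Let $F$ and $D$ have the same batch sizes and the same single sensitive value. Suppose they agree on all tests of shapes strictly below $\ell$. Then, for each test $\omega$ of shape $\ell$,
$$\langle F,\omega\rangle-\langle D,\omega\rangle\ \text{ is divisible by }2^{\sigma(\ell)}.$$
If they agree on all tests, they produce the same releases.

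PROOF. Let $\omega=(\ell,Q,I)$. We show by induction on $|\ell|$ that the differences between the counts of $F$ and $D$ over $I$, on the $2^{\sigma(\ell)}$ boxes of shape $\ell$ in $Q$, equal $z\chi_\ell$ for one integer $z$. The values of $\omega$ then differ by $2^{\sigma(\ell)}z$. In particular, if the values agree, so do the counts.

Lower one positive entry of $\ell$ by one, obtaining $\ell'$. The counts agree on boxes of shape $\ell'$ over $\ell'$-windows. This follows from induction if $\ell'\ne0$, and from the equal batch sizes if $\ell'=0$. They therefore agree over $I$. So two boxes in $Q$ that differ in just one last bit have opposite count differences, which proves the claim.

The final assertion follows because $(0,t]$ is a union of $\ell(t)$-windows. □

PROOF OF THEOREM 6.1. For a test $\omega=(\ell,Q,I)$, put $E=m|I|U(Q)$. Then $E\ge\lambda$. Spacing gives $\lambda\le m$, so $S\le m$. It also gives $2^{|\ell|}\le mn$ whenever an $\ell$-window exists. There are thus at most $(mn)^2$ tests. Let $\eta=2^{-d-3}$.

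*Step 1: The true history.* The value $\langle D,\omega\rangle$ is a sum of independent terms bounded by 1, with mean zero and total variance $E$. By Bernstein's inequality,
$$|\langle D,\omega\rangle|\le\frac{\eta E}{2S}\tag{7}$$
except with probability $2e^{-cE/S^2}$. So (7) holds for all tests with probability $1-O(1/(mn))$. Fix such a $D$ and an arbitrary target $(x,t^*)$. It suffices to show that the following random construction succeeds with positive probability.

*Step 2: Switches.* A *switch* of shape $\ell\ne0$ has a timestamp and a uniformly random *seed* in $X$. Its *cube* consists of the $2^{\sigma(\ell)}$ points obtained by flipping any subset of the last bits of $\ell$ in the seed. The function $\chi_\ell$ divides the cube into two halves. The switch initially contributes one record for each point of the half containing the seed. Its *sign* is the value of $\chi_\ell$ on that half. *Toggling* the switch replaces this half by the other one.

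Toggling preserves the count of every box whose shape is not at least $\ell$. Indeed, some last bit of $\ell$ does not affect membership in such a box, and flipping that bit exchanges the halves. Among tests of shape $\ell$, toggling affects only the test containing the switch, if there is one. It changes the value of that test by $-2^{\sigma(\ell)}$ times the sign.

*Step 3: A first approximation.* We build a history $F$. For every timestamp and every shape with $1\le|\ell|\le L$, include
$$g=\lfloor m/(2^dS)\rfloor\ge m/(2^{d+1}S)$$
independent switches. They use at most $m/2$ records in each batch. Let $m'\ge m/2$ be the number of places left. Next, plant $k$ records with QID $x$ and timestamp $t^*$.

By Lemma 6.1, $|k\beta_t|\le(m/2)U$, so the measure $m'U-k\beta_t$ is nonnegative. By (6) with $\ell=0$, its total mass is $m'-k\mathbf 1[t=t^*]$. This is exactly the number of places still empty in batch $t$. Fill them with independent samples from the normalized measure.

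Each initial record of a switch is uniformly distributed. Apart from the planted records, batch $t$ therefore has expected counting measure $mU-k\beta_t$. The uniform part contributes zero to every test. By (6), the part $-k\beta_t$ cancels the planted records. Thus $\mathbb E\langle F,\omega\rangle=0$.

Distinct switches and samples contribute independent terms bounded by $2^d$. Their variances sum to at most $2^{d+1}E$, because $mU-k\beta_t\le2mU$. Bernstein's inequality gives
$$|\langle F,\omega\rangle|\le\frac{\eta E}{2S}\tag{8}$$
except with probability $2e^{-cE/S^2}$.

The expected number of switches of shape $\ell$ and a given sign in $Q\times I$ is $g|I|U(Q)/2\ge2\eta E/S$. By Chernoff's bound, except with probability $2e^{-cE/S}$,
$$Q\times I\text{ contains at least }\eta E/S\text{ switches of shape }\ell\text{ of each sign.}\tag{9}$$

*Step 4: Correction.* Process the shapes in a fixed order of nondecreasing level. For each test $\omega=(\ell,Q,I)$ of the current shape, let $z$ be its current value minus $\langle D,\omega\rangle$, divided by $2^{\sigma(\ell)}$. Toggle the first $|z|$ switches of shape $\ell$ in $Q\times I$ that have the sign of $z$, using a numbering fixed in advance. If $z$ is not an integer or there are too few switches, toggle nothing and record a failure.

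A successful correction makes $\omega$ agree with $D$, and no later correction changes its value. However, corrections at a shape $\ell'$ can disturb tests of shapes above $\ell'$. We next bound this disturbance.

*Step 5: Cancellation.* Fix the samples outside the switches. We claim that the set of toggled switches of shape $\ell'$ depends only on the first $\ell'_a$ bits of each coordinate $a$ of all the seeds. These bits determine which boxes of shape $\ell'$ contain the points of either half of any switch. By induction, they also determine all toggles at shapes below $\ell'$. No other shape affects the tests of shape $\ell'$, so the claim follows.

Fix a test $\omega=(\ell,Q,I)$ and a nonzero shape $\ell'<\ell$. Choose $a$ with $\ell'_a<\ell_a$. Let $Z$ count the switches of shape $\ell'$ whose timestamp is in $I$ and whose cube meets $Q$. It is binomial with mean at most $g|I|2^dU(Q)\le E/S$. Hence $Z\le2E/S$ except with probability $e^{-E/(3S)}$.

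Condition on all random choices except bit $(a,\ell_a)$ of the seeds of shape $\ell'$. By the claim, this fixes which switches of that shape are toggled. It also fixes which points of their cubes lie in $Q$, and so it fixes $Z$. The remaining bit of a seed is shared by its whole cube, and flipping it negates $\chi_\ell$ on every point.

The total effect of these toggles on $\omega$ is thus a sum of at most $Z$ independent symmetric terms, each bounded by $2^d$. Hoeffding's inequality shows that, except with probability $3e^{-cE/S^3}$,
$$\text{the toggles of shape }\ell'\text{ change the value of }\omega\text{ by at most }\eta E/S^2.\tag{10}$$

*Step 6: No failure occurs.* Since $E\ge CS^3\log(2mn)$, a union bound shows that (8), (9) and (10) hold for all tests and shapes with positive probability. Suppose they do, and that no failure has occurred before the test $\omega$ is reached. Lemma 6.2 shows that $z$ is an integer. By (7), (8) and (10),
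$$|z|\le\frac12\left(\frac{\eta E}{2S}+\frac{\eta E}{2S}+S\cdot\frac{\eta E}{S^2}\right)=\frac{\eta E}S.$$
By (9), enough switches are available. None of them has been used, since different tests of one shape have disjoint sets $Q\times I$.

The final history has the same batch sizes as $D$ and agrees with it on all tests. By Lemma 6.2, it produces the same releases. It still contains the $k$ planted records. □

### 6.3 The Optimal Cost for Random Data

Backward safety protects every target that matches a published class, whether or not such a person arrived in that period. Part (b) below shows that, for random data, the limit remains when only actual arrivals are protected.

THEOREM 6.2. Fix $p\in(0,1]$, and let constants depend on $d$ and $p$. Consider a uniform history in which some sensitive value occurs at least $pm$ times in every batch. Assume
$$H\ge C\Lambda,\qquad C\Lambda^{3d}\log(2mn)\le k\le m.$$
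With probability $1-O(1/(mn))$, both of the following hold.

(a) A schedule fixed in advance gives jointly $k$-anonymous releases, and all but the first $O(\Lambda^{d-1})$ have cost $O(\varphi)$.

(b) In every weakly backward safe sequence, any $w$ consecutive releases have average cost $\Omega(\varphi)$. The cuts may be arbitrary and may depend on the entire history.

PROOF. (a) Put $m_0=\lceil pm\rceil$ and $\lambda=2\cdot3^dk$. If $\lambda>m_0$, then $\varphi=\Theta(1)$ and fully generalized releases suffice. Otherwise use Lemma 5.1 with batch size $m_0$, so that (5) holds.

From each batch, select $m_0$ records with the frequent value, without looking at their QIDs. Theorem 6.1 applies to this subhistory, because $S=O(\Lambda^d)$. Adding the other records, unchanged, to each history it provides proves joint anonymity.

For $t\ge W$, each cell has expected size $mt2^{-L}\ge\lambda$. By Chernoff's bound and a union bound, no such cell exceeds twice its expected size. The cost is then at most $2^{1-L}=O(\varphi)$.

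(b) Use $h,K,w,\varepsilon$ from Section 4. It suffices to treat an interval $J$ of $w/2=4K$ timestamps. If $J$ starts before time $4K$, its tables have fewer than $mw$ records, and each release costs at least $\varepsilon$. So assume that $J$ starts at time $4K$ or later.

By (3), a box of level $h$ receives between $k/4$ and $k/2$ records in expectation during $4K$ periods. There are at most $(h+1)^d2^h\le m^2$ boxes of level at most $h$. Chernoff's bound gives the following two properties with the required probability.

1. Every box of level $h$ receives fewer than $k$ records in any $4K$ consecutive batches.
2. At every time $t\ge4K$, every box $B$ of level less than $h$ holds at least $mtU(B)/2$ records.

Given cuts for $J$, call $(x,j)\in X\times J$ *fine* if $q_j(x)$ has level at least $h$. Call it *exposed* if, for some $i<j$ in $J$, the cells $q_i(x)$ and $q_j(x)$ lie in a common box of level $h$.

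The exposed set is unchanged if nodes deeper than $h$ are replaced by their ancestors at depth $h$. A cut truncated in this way is determined by the nodes strictly above it, which form a subset of the $2^h-1$ nodes of depth less than $h$. There are therefore at most $2^{4Kd2^h}$ possible exposed sets. This is at most $e^{Km/2}$, because $2^h<16Km/k$ and $k\ge128dK$.

A fixed set of density at least $1/4$ in $X\times J$ contains no record with probability at most $e^{-Km}$. A union bound over these sets and over $J$ gives a third property, again with the required probability.

3. For every choice of cuts, an exposed set of density at least $1/4$ contains a record.

By property 1, an exposed record violates (2). Weak backward safety therefore forces the exposed set to have density less than $1/4$.

Each $x$ lies in at most $K$ boxes of level $h$, and every fine cell containing $x$ lies in one of them. So at most $K$ of the $4K$ pairs $(x,j)$ are fine without being exposed. The fine pairs thus have density less than $1/2$.

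By property 2, each cell $q$ of level less than $h$ contributes at least $U(q)^2/4\ge2^{-h}U(q)/4$ to the cost. On average over $J$, these cells cover at least half of $X$. The average cost is therefore at least $2^{-h}/8\ge\varepsilon/16$. □

## 7. EXTENSIONS

The gain in Sections 5 and 6 uses incomparable cuts, repeated sensitive values and deep taxonomies. Each is needed. In this section the data and taxonomies are arbitrary, with $|D_t|\le m$ for $t\ge2$.

### 7.1 Nested Releases

Suppose the cells of one of $R_t,R_{t+1}$ refine those of the other. Then $M_{t,t+1}(x)$ is a cell of the coarser release. By (2), every nonempty cell of that release receives at least $k$ records of $D_{t+1}$. It has at most $m/k$ nonempty cells, and so costs at least $k/m$. A backward safe sequence in which consecutive releases are always nested therefore gains at most a factor of 2 over $k/m$ in the long run.

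### 7.2 Distinct Sensitive Values

Suppose all records have different sensitive values. The backward attack with $R_{t-1}$ then leaves exactly the records of $D_t$ in the target's cell. BCF-anonymity forces $k$ new records into every nonempty cell, so every release after the first costs at least $k/m$. Some assumption on the sensitive attribute is thus necessary in Theorem 6.2(a).

### 7.3 Shallow Taxonomies

Let taxonomy $a$ have height $H_a$. In Section 4, use the depth of a node as its rank, take $\hat u=u$, and put $K=\prod_{a<d}(H_a+1)$, with $w=8K$ and $\varepsilon=k/(mw)$. Nodes of equal depth are disjoint, so the proof of Lemma 4.1 applies with $v_a$ ranging over the nodes of depth $\rho_a$. Every cell that is not thin now has mass greater than $\varepsilon$. The argument of Section 4.2 gives average cost at least
$$\frac{3\varepsilon}{16}=\frac{3k}{128\,m\prod_{a<d}(H_a+1)}$$
over any $w$ consecutive backward safe releases.

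## 8. CONCLUSION

Under BCF-anonymity with taxonomy cuts, the arrival rate sets a floor on the cost that no amount of old data can lower. For fixed $d$, the largest possible long-run improvement over $k/m$ is $\Theta(\log^{d-1}(2m/k))$, and rotating incomparable cuts achieves it. Under the assumptions of Theorem 6.2, the same order is optimal for random data, whether one protects only actual individuals against backward attacks or all possible targets against the joint use of all releases.

The results are asymptotic, and the constants have not been optimized. Like BCF-anonymity, joint anonymity limits what an attacker can exclude with certainty, and it does not bound posterior probabilities. We have not determined the optimal cost under joint anonymity when $k$ is below the threshold of Theorem 6.2.
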